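# The Optimal Access Frequency of LLM-Based Agents under Finite Context Length

Claude

*Autonomous unpublished manuscript*

## Abstract

An LLM-based agent that retrieves the $O(\ell)$ tape cells around its head can simulate $T$ steps of a Turing machine with about $T/\ell$ environment accesses. We ask whether a more capable agent, with the same context and retrieval rule, can use fewer. It can on sweeping machines, where $T/(\ell\log\ell)$ accesses suffice apart from reading the input, and an agent that may guess needs only $T/\ell^2$. We prove that a deterministic agent cannot do so in general. For every efficiently computable bound $n\log n\le T\le n^{2-\varepsilon}$, there is a machine with running time $O(T)$ that forces more than $T/(21\ell)$ accesses, for all context sizes up to $n^{2-o(1)}/T$ bits. The agent may reason without limit between accesses and rewrite its memory freely. As a consequence, the linear speed-up theorem is false for deterministic one-tape Turing machines throughout this range of time bounds.

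## 1 Introduction

LLM-based agents work around a short context by keeping most of their state in an external environment. Each access to that environment has a cost, so it matters how many accesses a longer context can save.

Anonymous (n.d.) addresses this in Corollary 1 of a study of Turing machine simulation by finite-context agents. The agent there retrieves the latest token at every tape position within distance $\ell$ of the head, and then performs $\ell$ steps on its own. A computation of $T$ steps thus takes about $T/\ell$ accesses. That agent only replays the machine. A stronger one could leave summaries on the tape, precompute answers to future requests, or solve the task by a different algorithm. This raises a question: **with the context length and the retrieval rule fixed, can more reasoning replace environment accesses?**

In this paper, we show that in the worst case it saves only a constant factor. Our contributions are the following:

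1. **Optimal access frequency**: We construct one machine, running in time $O(T)$, whose answer costs $\Theta(T/\ell)$ accesses. The lower bound is unconditional and covers every deterministic policy. Its range of context sizes is optimal up to a factor $n^{o(1)}$.

2. **Technical contributions**: Counting crossing sequences loses a factor $\ell$, and any construction based on end-to-end sweeps loses a factor $\log\ell$. We remove both losses by nesting pointer-chasing tasks at many length scales. Each scale halves the agent's advantage, up to an additive constant.

3. **Failure of linear speed-up**: There is, for example, a language with one-tape time $O(n^{3/2})$ that no deterministic one-tape machine decides in $n^{3/2}/3$ steps, however many states and tape symbols it has.

## 2 Related Works

**Expressiveness and Cost of Agents** Schuurmans (2023) proves universality for language models with external memory. Li and Wang (2025) identify the window length of a Transformer with space complexity. Closest to our question, Zhao et al. (2026) charge agents for memory transfers and head movements. They obtain transfer bounds for agents that evaluate a prescribed computation graph vertex by vertex. They also show that following $k$ pointers in a read-only sequential table of size $n$ takes $\Omega(kn)$ head movements if speculative reads are forbidden. Without that restriction their bound is $\Omega(n)$. We allow speculation, writing and a change of algorithm.

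**Speed-Up of Turing Machines** Hartmanis and Stearns (1965) show that tape compression accelerates multitape machines by any constant factor, apart from reading the input. On one tape, compressing the input takes quadratic time, so the argument applies when $T/n^2\to\infty$ (Hopcroft and Ullman, 1969). Geffert (1993) obtains a speed-up without compression for nondeterministic one-tape machines. Linear speed-up is known to fail with tree storage (Hühne, 1993) and when the alphabet and number of tapes are fixed (Ben-Amram et al., 2012). We know of no earlier proof of failure at superlinear time for ordinary one-tape machines with unrestricted alphabets.

**Communication Lower Bounds** We use the crossing sequences of Hennie (1965). Time bounds obtained by counting the bits that cross the tape, including those from the linear-array theorem of Dietzfelbinger (1997), deteriorate as the state set grows. Our innermost component is pointer chasing (Papadimitriou and Sipser, 1984). The adversary that stays one pointer ahead follows Nisan and Wigderson (1993), and our pruning step resembles the thickness argument of Raz and McKenzie (1999). The main new ingredient is the nested construction analyzed in Lemma 1.

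## 3 Motivation from Two Faster Simulations

Two simulations suggest that $T/\ell$ might be improvable. In both, $M$ is a fixed machine that stays on its end-marked input and halts within $T$ steps, tokens have constant size, and $2\le\ell\le n$. The agent model is defined in Section 4.1, and the proofs are in Appendix C.

**Proposition 1.** *If the head of $M$ turns only at the ends of the input, an agent obtains its answer with $O(n/\ell+T/(\ell\log\ell))$ accesses.*

**Proposition 2.** *An agent that may guess and abort obtains the answer of $M$ with $O(n/\ell+T/\ell^2)$ accesses. That is, some run gives an answer, and no run gives a wrong one.*

These are in the spirit of Robson (1992) and Geffert (1993), respectively, and we do not claim their ideas as new. They show that a tight lower bound needs a machine with more complicated head motion, and an argument that fails for nondeterministic agents.

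## 4 Preliminary

All logarithms have base 2.

### 4.1 Workflow of Agent

The environment is an infinite tape whose cells hold $b$-bit tokens. Initially, cells $1,\dots,n$ hold the input, one input bit per cell, and the others are blank. An **$(\ell,b)$-agent** has a private memory of $\ell$ tokens, initially blank, and a head position $c$, initially 1. It repeats three stages, which together form one *access*:

1. **Perception**: It retrieves the tokens at positions $c-\ell,\dots,c+\ell$.
2. **Inference**: It applies its *policy* to these tokens, its memory, $c$, and the number of accesses so far.
3. **Action**: It either halts with an answer, or overwrites its memory and the retrieved cells and shifts $c$ by at most $\ell$.

The context length is $3\ell+1$. The policy is an arbitrary function and may depend on $n$. It therefore covers deterministic Transformers of any size, with any amount of intermediate reasoning.

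This is the tape access pattern of Corollary 1 in Anonymous (n.d.), with the input placed on the tape and the transition table absorbed into the policy. Position and time stamps fit into $b=O(\log n)$ bits.

### 4.2 Turing Machine

Machines are deterministic and have one tape, which initially contains the input. In each step the head moves by at most one cell. An integer function $T$ is *admissible* if $n\log n\le T(n)\le n^2$ and $T(n)$ can be computed from the binary representation of $n$ in time $\mathrm{polylog}(n)$. Examples, for large $n$, are $n\lceil\log n\rceil$ and $\lceil n^\alpha\rceil$ with rational $1<\alpha<2$.

### 4.3 The Hard Task

**Parameters.** For large $n$, let $\lambda=\lceil\log n\rceil$ and $h=\lceil\log\lambda\rceil$. For $0\le j\le h$, define

$$V_j=2^{3h-2j+1},\qquad m_0=2,\qquad m_j=8V_jm_{j-1}\ \ (j\ge1),\qquad \sigma_j=V_jm_j/2.$$

Since $V_{j-1}=4V_j$, we have

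$$4V_jm_{j-1}=2\sigma_{j-1},\qquad \sigma_j=2V_j\sigma_{j-1}.\tag{1}$$

Write $m=m_h=2^{2h^2+3h+1}$ and $\sigma=\sigma_h=2^hm$. Set

$$d=\lfloor n/(5m)\rfloor,\qquad D=5d,\qquad K=\sigma_0+2,\qquad N=\lceil T/(\sigma D)\rceil.$$

**Stations.** The first $mD$ input cells form $m$ *stations*, each consisting of five parts of $d$ cells. The middle three parts are the *zone* of the station.

Let $W=2^w$ be the largest power of two with $2\lambda W\le d$. A *pointer* is an element of $P=\mathbb F_2^w$. A *label* is an element of $Z=(\mathbb F_2^2)^{h+1}$, and its components are called fields $1,\dots,h+1$. The beginning of the third part of each station encodes a *table* $f:P\to Z\times P$. The table fits because an entry has at most $2\lambda$ bits. All other input bits are ignored.

**Locks.** A *lock* is a pair of adjacent stations. Given a *key* $\kappa\in P$, put $p_0=\kappa$. For $i=1,\dots,K$, let $(z_i,p_i)$ be the entry at index $p_{i-1}$, taken from the left table if $i$ is odd and from the right table if $i$ is even. The label and pointer of the lock are $z_K$ and $p_K$. Note that $K$ is even.

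**Devices.** A *device* of level 0 is a lock. A device $G$ of level $j\ge1$ has $4V_j$ children $G[t,a]$ of level $j-1$, indexed by a *stage* $t\in\{1,\dots,V_j\}$ and a *row* $a\in\mathbb F_2^2$. It is laid out as

$$[\text{children of odd stages}]\quad[\text{gap of }2\sigma_{j-1}\text{ stations}]\quad[\text{children of even stages}],$$

with each group in lexicographic order. By (1), it occupies $m_j$ stations.

Given labels for its locks, a device *uses* some of them, and its *value* is the sum of their labels. A lock uses itself. For $j\ge1$, put

$$a_1=0,\qquad a_{t+1}=a_t+\big(\text{field }j\text{ of the value of }G[t,a_t]\big).$$

Then $G$ uses the locks used by the children $G[t,a_t]$, for $t=1,\dots,V_j$. By induction, changing the labels of unused locks changes neither the used set nor the value.

**Task.** The $m$ stations form one device of level $h$, the *root*. Start with the key $0$ and perform $N$ *phases*. In each phase, the current key determines the labels and pointers of the locks. The next key is the sum of the pointers of the locks used by the root. The answer $F_T(x)$ is the first bit of the final key. For small $n$, set $F_T=0$.

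## 5 The Access Complexity of Agents with Finite Context Length

Our main result is the following.

**Theorem 1.** *Let $T$ be admissible. A one-tape machine computes $F_T$ in time $O(T)$. For all sufficiently large $n$ and all $\ell,b$ with*

$$\ell\, b\,T(n)\le n^2\,2^{-8(\log\log n)^2},$$

*every $(\ell,b)$-agent that computes $F_T$ on $\{0,1\}^n$ makes more than $T(n)/(21\ell)$ accesses on some input.*

Replaying the machine takes $O(T/\ell)$ accesses with constant $b$, so the bound is tight. We derive it from a statement about machines with very many states.

**Theorem 2.** *There is an absolute constant $C$ such that, for every admissible $T$:*

*(i) A one-tape machine computes $F_T$ within $C\,T(n)$ steps for all large $n$.*

*(ii) For all large $n$ and all $B\ge1$ with $B\,T(n)\le n^2\,2^{-7(\log\log n)^2}$, every one-tape machine with at most $2^B$ states that computes $F_T$ on $\{0,1\}^n$ takes more than $T(n)/3$ steps on some input. The machine may depend on $n$ and have any tape alphabet.*

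*Proof of Theorem 1.* Suppose an agent always makes at most $T/(21\ell)$ accesses. A machine can carry out one access in at most $7\ell$ steps. It walks to the left end of the window, reads the window into its state, applies the policy, writes the window back, and walks to the new head position. Its total time is at most $T/3$. Its state consists of the memory, the window and a few counters, so $B=O(\ell b+\log n)$ bits suffice. For large $n$, this contradicts Theorem 2(ii). The running time is Theorem 2(i). □

**Remark 1** (Range of context sizes)**.** *The hypothesis of Theorem 1 is optimal up to a factor $n^{o(1)}$. Suppose that $b\to\infty$, $\ell b\le n$ and $\ell bT/n^2\to\infty$. An agent can pack the input into $O(n/b)$ cells, using $O(n/(\ell b))$ trips of $O(n/\ell)$ accesses each. It can then simulate $\Omega(\ell b)$ steps per access, for a total of $o(T/\ell)$.*

### 5.1 Overview of the Construction

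Theorem 2 is proved in Appendix B. In this overview, cost means moves between adjacent stations.

**Level 0: Locks.** An adversary can keep the label of a lock undecided until the opponent has crossed that lock $\sigma_0$ times. Our own machine needs $O(\lambda\sigma_0)$ moves, because it carries pointers bit by bit. The opponent thus starts with an advantage of $O(\lambda)$.

**Level $j$: Travel or Speculate.** To pass a stage, the opponent must either cross the gap or work through all four children of the stage. On average it pays at least $2\sigma_{j-1}$ per stage. Our machine evaluates only one child and then carries only two bits across the device. An advantage $\rho$ therefore becomes $\rho/2+O(1)$, which is constant after $h$ levels.

**Phases.** The opponent cannot afford to export much of any table. The adversary can therefore choose a next key about which little is known, and start again.

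## 6 Trade-Off Between Machine Size and Running Time

The linear speed-up theorem exchanges a larger program for a smaller constant in the running time. Below quadratic time, this exchange has an absolute limit on one tape.

**Corollary 1.** *Let $T$ be admissible, with $T(n)\le n^{2-\varepsilon}$ for some $\varepsilon>0$ and all large $n$. Some language is decided by a deterministic one-tape machine in time $O(T)$, while every such machine deciding it has worst-case time above $T(n)/3$ at all large lengths.*

*Proof.* Apply Theorem 2. For a fixed machine, $B$ is constant. □

The range cannot be widened by much. One-tape machines with time $o(n\log n)$ decide only regular languages (Hartmanis, 1968), and linear speed-up holds when $T/n^2\to\infty$.

## 7 Conclusion

For deterministic agents that retrieve a window around their head, the worst-case number of accesses is $\Theta(T/\ell)$ in the range of Theorem 1. Lookahead helps on sweeping computations, and guessing helps more. On our task, neither a stronger model nor wider tokens improve on direct replay by more than a constant factor.

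## Limitations

The lower bound relies on local retrieval. It does not cover agents that query distant positions at unit cost or keep several heads. Our adversary requires a deterministic policy, and we leave sampling agents open. We also leave open the time bounds within a factor $2^{O((\log\log n)^2)}$ of $n^2$. The construction is asymptotic and needs very large $n$.

## References

Anonymous. n.d. The expressiveness power of LLM-based agent under the constrain of finite context length. ACL submission.

Amir M. Ben-Amram, Niels H. Christensen, and Jakob Grue Simonsen. 2012. Computational models with no linear speedup. *Chicago Journal of Theoretical Computer Science*.

Martin Dietzfelbinger. 1997. The linear-array problem in communication complexity resolved. In *STOC*.

Viliam Geffert. 1993. A speed-up theorem without tape compression. *Theoretical Computer Science*, 118(1):49–65.

Juris Hartmanis. 1968. Computational complexity of one-tape Turing machine computations. *Journal of the ACM*, 15.

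Juris Hartmanis and Richard E. Stearns. 1965. On the computational complexity of algorithms. *Transactions of the AMS*, 117:285–306.

F. C. Hennie. 1965. One-tape, off-line Turing machine computations. *Information and Control*, 8.

John E. Hopcroft and Jeffrey D. Ullman. 1969. *Formal Languages and Their Relation to Automata*. Addison-Wesley.

Martin Hühne. 1993. Linear speed-up does not hold on Turing machines with tree storages. *Information Processing Letters*, 47.

Qian Li and Yuyi Wang. 2025. Constant bit-size transformers are Turing complete. *arXiv:2506.12027*.

Noam Nisan and Avi Wigderson. 1993. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 22.

Christos H. Papadimitriou and Michael Sipser. 1984. Communication complexity. *Journal of Computer and System Sciences*, 28.

Ran Raz and Pierre McKenzie. 1999. Separation of the monotone NC hierarchy. *Combinatorica*, 19.

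J. M. Robson. 1992. Deterministic simulation of a single tape Turing machine by a random access machine in sub-linear time. *Information and Computation*, 99.

Dale Schuurmans. 2023. Memory augmented large language models are computationally universal. *arXiv:2301.04589*.

Zelin Zhao, Xinyu Guo, Jingyuan Zhang, Yuxuan Zhang, and Yongxin Chen. 2026. Harnessing LLMs as agents: What does it cost? *arXiv:2610.02488*.

## A Technical Lemmas

### A.1 A Game on Devices

In this subsection there are no tables, and locks are labeled directly. A *walk* is a sequence of *moves*, each leading from the current station to an adjacent one. A move is *inside* a device if both of its endpoints belong to the device.

Under a partial labeling, a device of level $j$ is *flexible* if, for every choice of fields $j+1,\dots,h+1$, some completion of the labeling gives its value those fields.

**Lemma 1.** *Every device $G$ of level $j$ has an online strategy that starts with no labels, may label further locks of $G$ after each move, and guarantees the following. As long as fewer than $\sigma_j$ moves have been inside $G$:*

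*(a) $G$ is flexible;*

*(b) fewer than $\sigma_0$ moves have been inside each unlabeled lock of $G$.*

*Proof.* For $j=0$, assign nothing. Let $j\ge1$, and write $u=\sigma_{j-1}$ and $V=V_j$.

**Strategy.** A child is *live* until the $u$-th move inside it, which *retires* it. A move retires at most one child. We run the inductive strategy on every live child. We also maintain a live child $G[t,a]$, the *front*, such that $a_t=a$ under every completion. Initially the front is $G[1,0]$.

When a child retires, its labeling is still the one it had before that move, so it is flexible. We complete its labeling as follows.

- If it is not the front, we make field $j$ of its value zero.
- If it is the front $G[t,a]$, we take a live child $G[t',a']$ with the least possible $t'>t$. We make field $j$ of the value of $G[t,a]$ equal to $a+a'$, and $G[t',a']$ becomes the front. If there is no such child, we are *stuck*.

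In the second case, every child at a stage strictly between $t$ and $t'$ has retired without being the front. Its field $j$ is therefore zero. Hence $a_{t'}=a'$ under every completion, as required.

**Properties (a) and (b).** Suppose we are not stuck. Unlabeled locks lie in live children, which gives (b). For (a), complete all children except the front arbitrarily, and require field $j$ of the front to be zero. This determines every row. The front is on the selected path, and its fields above $j$ can still be chosen freely. So can those of the value of $G$.

**Cost of getting stuck.** Suppose we get stuck, and let $1=t_1<\dots<t_r$ be the stages of the successive fronts. Consider $i<r$.

- If $t_{i+1}=t_i+1$, these two fronts retire on opposite sides of the gap. Between their retirements, the walk crosses the gap. This takes at least $2u$ moves inside $G$ and inside no child.
- Otherwise, all children at the intermediate stages have retired. They account for $4u(t_{i+1}-t_i-1)\ge2u(t_{i+1}-t_i)$ moves.

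The children at stages after $t_r$ account for $4u(V-t_r)$ moves, and the fronts themselves for $ru$. These sets of moves are disjoint, so the total is at least

$$2u(t_r-1)+4u(V-t_r)+ru=2uV+u\big(2(V-t_r)+r-2\big).$$

The last term is nonnegative if $r\ge2$. It is also nonnegative if $r=1$, since then $t_r=1$ and $V\ge2$. By (1), at least $2uV=\sigma_j$ moves have been inside $G$. □

### A.2 Most Table Entries Remain Undetermined

Fix $n$ and $B$ as in Theorem 2(ii). Fix a machine $A$ with at most $2^B$ states that halts within $T/3$ steps on all inputs of length $n$. We consider only inputs that are zero outside the tables. Such an input is a tuple $(f_s)\in\Omega^m$, where $\Omega$ is the set of all tables.

A *visit* to an interval of cells is a maximal period that the head spends there. Its *record* gives the side and state of entry, together with the outcome. The outcome is either the side and state of exit, or the answer if $A$ halts.

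Consider an interval that contains exactly one table and excludes cell 1. A table is *consistent* with a list of records if the interval, initialized with that table and entered as listed, produces the listed outcomes.

A *transcript* is an initial segment of the list of zone visits on some input, with their stations and records. Induction on its length gives the usual cut-and-paste property:

> **(R)** An input produces a given transcript if and only if each table is consistent with the records of its own zone. On all such inputs the next event is the same: either $A$ halts with the same answer, or it enters the same zone from the same side in the same state.

A *commitment* is a condition $f(p)=e$ with $p\in P$ and $e\in Z\times P$. An index $p$ is *spoiled* in $X\subseteq\Omega$ if at least $W/4$ elements of $Z\times P$ are missing from $\{f(p):f\in X\}$. Consequently:

> **(S)** If $p$ is not spoiled in $X$, then for every label $z$ and every $P'\subseteq P$ with $|P'|\ge W/4$, some $f\in X$ has $f(p)\in\{z\}\times P'$.

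**Lemma 2.** *There are sets $Y_1,\dots,Y_m\subseteq\Omega$ with no spoiled indices such that the following holds. Take any transcript and at most $NK$ commitments per station. Let $X_s$ consist of the tables in $Y_s$ that satisfy the commitments of station $s$ and are consistent with its records. If every $X_s$ is nonempty, then at most $W/2$ indices are spoiled in one or more of the $X_s$.*

*Proof.* A *description* for station $s$ consists of:

- an interval that starts in its second part and ends in its fourth;
- a list of at most $T/d$ records for that interval;
- at most $NK$ commitments.

A table *fits* a description if it is consistent with the records and satisfies the commitments. Let $H$ be the number of descriptions, and let $\eta=1/(4|Z|)=\Theta(\lambda^{-2})$. We have $d\ge n/(10m)$, $N=O(T/(\lambda n))$, $K=O(\lambda^3)$ and $m\ge\lambda^3$. Therefore

$$\log(H/\eta)=O(\lambda+BT/d+\lambda NK)=O(mBT/n).\tag{2}$$

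**Pruning.** Start with $Y_s=\Omega$. While some description is fitted by at least one but fewer than $\eta|\Omega|/H$ tables of $Y_s$, remove those tables. Each description is used at most once, so fewer than $\eta|\Omega|$ tables are removed. A spoiled index would exclude at least $\eta|\Omega|$ tables. Hence $Y_s$ has no spoiled index.

**Each $X_s$ is large.** Choose an input in $\prod_sX_s$. By (R), it produces the transcript. Consider its run up to the end of the transcript, which takes at most $T/3$ steps.

By averaging, the left boundary of some cell in the second part of station $s$ is crossed at most $T/(3d)$ times. The same holds for the right boundary of some cell in the fourth part. The interval between these boundaries is visited at most $T/d$ times. This interval, its records and the commitments of $s$ form a description, which the chosen table fits.

Replace that table by any other table of $Y_s$ that fits the description. The run outside the interval is unchanged up to the end of the transcript, and so are the records of the zone. The replacement therefore belongs to $X_s$. By the pruning rule, $|X_s|\ge\eta|\Omega|/H$.

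**Counting.** If $k$ indices are spoiled in $X_s$, then $|X_s|\le(1-\eta)^k|\Omega|$. Hence $k\le\eta^{-1}\log(H/\eta)$. By (2), the total over all stations is $O(\lambda^2m^2BT/n)$. Since $W\ge n/(40\lambda m)$, the ratio of this total to $W$ is $O(\lambda^3m^3BT/n^2)$. This tends to zero, because $\lambda^3m^3=2^{(6+o(1))(\log\log n)^2}$. □

## B Proof of Theorem 2

### B.1 The Running Time

**Initialization.** The machine uses a constant number of tracks. It computes $n$ by carrying a binary counter along the input, and then computes the parameters in polylogarithmic time. Carrying $O(\lambda)$ bits along the input again, it marks the boundaries of stations, parts and entries. It also writes $n$ and the station number at the start of each station. All this takes $O(\lambda n)$ steps.

Each station receives a workspace of polylogarithmic size, in which its place in the device hierarchy is computed. Since $D=n^{1-o(1)}$, the basic operations have these costs:

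- A polylogarithmic computation in a workspace takes $O(D)$ steps.
- Sending $r\ge1$ bits to an adjacent workspace takes $O(rD)$ steps.
- Looking up a table entry with a carried counter takes $O(\lambda D)$ steps.

**One phase.** The machine sends the key to all stations and clears the marks of the previous phase. It evaluates the root, marking the used locks. It then adds their pointers. The first and last operations take $O(\lambda mD)=O(\sigma D)$ steps.

**Evaluating a device.** Evaluation starts and ends at the leftmost station of the device. A lock is evaluated by $K$ lookups and pointer transfers, after which it is marked and its result is stored. This takes $\tau_0=O(\lambda\sigma_0D)$ steps.

At higher levels, the machine must carry only $O(1)$ bits. For this purpose, each station keeps a stack with one pair $(t,a)$ for every evaluation in progress on a device of positive level that contains it. The stack depth identifies the current level. A station can thus tell locally whether it belongs to the current device or the selected child, and whether it is an endpoint of either. A device $G$ of level $j\ge1$ is evaluated as follows:

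1. Sweep across $G$ and back, pushing $(1,0)$ onto each stack on the way out.
2. Repeat the following $V_j$ times, where $(t,a)$ is the top pair.
   - Walk to $G[t,a]$ and evaluate it.
   - Sweep that child, adding field $j$ of the labels of its marked locks. Call the two-bit sum $y$.
   - Carry $y$ across $G$, replacing each top pair by $(t+1,a+y)$.
3. Sweep across $G$ and back, popping each stack on the way back.

Each device is evaluated at most once per phase, so the marked locks of the child are exactly those it uses. Apart from the recursive call, each stage takes a constant number of sweeps of $G$, each carrying $O(1)$ bits. For an absolute constant $c$, the time $\tau_j$ at level $j$ therefore satisfies

$$\tau_j\le V_j(\tau_{j-1}+c\,m_jD).$$

Put $\rho_j=\tau_j/(\sigma_jD)$. From $\sigma_j=2V_j\sigma_{j-1}=V_jm_j/2$, we get $\rho_j\le\rho_{j-1}/2+2c$. Since $\rho_0=O(\lambda)$ and $2^h\ge\lambda$, it follows that $\rho_h=O(1)$.

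The total time is $O(\lambda n+N\sigma D)$. We have $N\sigma D\le T+\sigma D\le T+2\lambda n$, so this is $O(T)$. For large $n$, the implied constant does not depend on $T$. This proves (i).

### B.2 The Lower Bound

Suppose that the machine $A$ of Appendix A.2 computes $F_T$ on $\{0,1\}^n$. We build a transcript and commitments while keeping all the sets $X_s$ of Lemma 2 nonempty. Initially $X_s=Y_s$. Note that $X_s$ changes only when station $s$ receives a record or a commitment.

**Invariant.** The commitments of earlier phases determine the current key $\kappa$. In the current phase, each lock is either *finished*, meaning that all $K$ entries of its chain are committed, or has a *frontier* $(i,p)$. In the second case:

- the first $i-1$ entries of its chain are committed, and $p=p_{i-1}$;
- $p$ is not spoiled at the station that holds the $i$-th entry.

We say that this station holds the frontier. A phase starts with every frontier equal to $(1,\kappa)$. The invariant holds at the start of the first phase, because the $Y_s$ have no spoiled indices.

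Each lock will receive at most $K$ commitments per phase. Lemma 2 thus applies throughout.

**Advancing a lock.** Suppose $i<K$. By Lemma 2, at least $W/2$ indices are not spoiled at the other station of the lock. By (S), we can commit the $i$-th entry to a value whose pointer is such an index, while keeping the set nonempty. The set of the other station is unchanged, so the new frontier satisfies the invariant.

**Finishing a lock with label $z$.** Advance until $i=K$, and use (S) to commit the last entry to a value with label $z$. Its pointer may be required to lie in any set of at least $W/4$ pointers. This last commitment affects only the right station.

**Running a phase.** Start a fresh copy of the strategy of Lemma 1 on the root. The finished locks will be exactly the labeled ones.

By (R), the transcript determines the next event. Suppose it is a visit to station $s$. The previous visit, if any, was to $s$ or to a neighbor of $s$. Proceed as follows:

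1. If the previous visit was to a neighbor, count one move. If this is the $\sigma$-th move of the phase, close the phase as described below and start the next one. Otherwise, give the move to the strategy, and finish every newly labeled lock with its assigned label.
2. If $s$ holds a frontier, advance that lock.
3. Choose any input in $\prod_sX_s$ and append its record for this visit.

Step 3 keeps every set nonempty. It also preserves the invariant, because after step 2 station $s$ holds no frontier.

We check that step 2 is always possible. Two consecutive applications to the same lock in one phase precede visits to its two different stations. A move inside the lock was therefore given to the strategy between them. By Lemma 1(b), step 2 is applied to an unfinished lock at most $\sigma_0$ times in the phase. Since $K=\sigma_0+2$, we always have $i<K$.

**Closing a phase.** The strategy has received fewer than $\sigma$ moves, so the root is flexible. Complete the labeling with zeros. This completion uses some previously unlabeled lock $e$. Otherwise all completions would give the same value, contrary to flexibility in field $h+1$.

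Finish all other unfinished locks with label zero, and advance $e$ until $i=K$. Once $e$ receives label zero, the next key is its pointer plus an already determined element of $P$. By (S), we can therefore place the next key in any prescribed set of at least $W/2$ keys.

If this is not phase $N$, we prescribe the keys that are not spoiled at the left station of any lock. There are at least $W/2$ of them by Lemma 2. The last commitment changes only a right station, so the invariant holds for the new phase.

**Contradiction.** Adjacent zones are separated by $2d$ cells, so each move takes at least $2d$ steps. Reaching the $\sigma$-th move of phase $N$ would require at least

$$2dN\sigma=\tfrac25N\sigma D\ge\tfrac25T>T/3$$

steps on every remaining input. Hence $A$ halts earlier, with the same answer $y$ on all remaining inputs.

We now close the current phase and all later ones, with no further moves. In phase $N$, we prescribe the $W/2$ keys whose first bit is $1-y$. All the sets $X_s$ remain nonempty. On any input in their product, $A$ answers $y$ by (R), while the commitments force $F_T=1-y$. This contradiction proves (ii). □

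## C Proofs of Propositions 1 and 2

Cut the input into blocks of $\ell$ cells. With constant-size tokens, the agent can store $O(\ell)$ additional bits with each block and carry $O(\ell)$ bits in its memory.

**Proposition 1.** Let $Q$ be the state set of $M$, and choose an even $k=\Theta(\log\ell)$ with $|Q|^k=O(\ell)$. Treat a halted machine as continuing to sweep idly. We simulate $k$ sweeps in one round trip.

Call $(q_1,\dots,q_k)$ *feasible* at a block boundary if the tape to its left sends the head out in states $q_1,q_3,\dots$ when the head is returned in states $q_2,q_4,\dots$. The set of feasible sequences takes $O(\ell)$ bits. It is determined by the preceding block and the preceding feasible set, or by the current state for the first block. Moving right, the agent computes and stores these sets.

At the last block, it selects a feasible sequence compatible with that block. Moving left, it selects at each boundary a feasible sequence compatible with the block to its right and with the previous selection. The selected sequences join into a run of $M$, which by determinism is the true run. The agent can therefore update each block as it passes. A round trip takes $O(n/\ell)$ accesses, and $O(1+T/(nk))$ round trips suffice. □

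**Proposition 2.** We may assume that $M$ halts at the left end. The agent guesses an offset of the blocks for which the block boundaries are crossed $O(T/\ell)$ times in total. Such an offset exists by averaging.

It begins by simulating the first block. Whenever the head leaves a block to the right in state $q$, the agent guesses the return state $q'$, appends $(q,q')$ to a buffer stored with that block, and continues. When the buffer holds $\ell$ pairs, the agent suspends the block and moves to the next one. It checks the pairs there in order, using the same procedure, and aborts on a mismatch. It then returns and empties the buffer. After the simulation halts, it checks the remaining buffers from left to right.

Correct guesses pass every check. Conversely, if every check passes, induction from the last block shows that all guessed states were correct. On the correct run there are $O(T/\ell^2)$ full buffers and $O(n/\ell)$ final ones, each costing $O(1)$ accesses. Runs that exceed this budget are aborted. □
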